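# The Price of Freshness in Queueing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much mean packet delay must be given up to attain the minimum average age of information exactly. The setting is an $M$ server queue with Poisson update generation, a fixed service time distribution of finite mean, and load $\rho<1$. The scheduler can preempt and resume packets at no cost, but does not know their service times. We prove that some policy attains the minimum average age while its mean delay is within a factor
$$C\min\Big\{\tfrac{1}{1-\rho},\ \sqrt M+\log\tfrac1{1-\rho},\ M\Big\}$$
of the minimum, where $C$ is an absolute constant. With one server, or with load bounded away from one, the age-delay tradeoff is therefore limited to a constant factor for every distribution. With many servers it is not. We give a distribution and a load at which every age-optimal policy loses a factor of order $\sqrt{M/\log M}$. Over loads $\rho\le 1-e^{-\sqrt M}$, the worst-case loss is thus determined up to a factor of order $\sqrt{\log M}$. Under periodic update generation, the loss can be of order $M$.

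## I. Introduction

A stream of status updates often serves two purposes. A controller needs the latest update, while a log or an audit needs all of them. The first need is measured by the age of information (AoI), the time since the freshest delivered update was generated [2]. The second is measured by packet delay. One scheduler has to meet both.

For exponential service times there is no conflict. Bedewy, Sun and Shroff [3] proved that preemptive last come first serve (LCFS) minimizes both metrics. For new-better-than-used service, they showed that non-preemptive LCFS is within an additive constant of the minimum age, and is delay-optimal among non-preemptive policies. For general distributions, recent work optimizes preemption rules for age alone [4], [5]. Simulations of single server queues suggest that policies with small delay also have small age [6].

Delay on its own is better understood. With Poisson arrivals and unknown service times, the Gittins policy is optimal on one server [7], and a simpler policy with monotone priorities is within a factor five [8]. On $M$ servers, the mean number of packets under the Gittins policy is within $O(M\log\frac1{1-\rho})$ of the optimum [9], [10].

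Talak and Modiano [1] asked whether age and delay can always be minimized together. They let the designer of an $M$ server system choose the service time distribution as well as the policy, and showed that delay variance diverges as age approaches its minimum. They also stated that mean delay diverges under Poisson generation. That statement does not hold when preempted packets resume (see Section IV-B). Their question remains, and it is most natural when the distribution is imposed by the system:

*For a given service time distribution, by what factor must mean delay exceed its minimum if age is to be exactly minimal?*

We call this factor the *price of freshness*. We show that its worst case is governed by the number of servers.

The reason is the following. *A heavily loaded queue carries a backlog of work under every policy. Delay is small when this backlog sits in a few packets that each have much work left. Freshness can force the scheduler to nearly finish almost every packet, so that the same backlog is spread over many nearly finished ones.* Random arrivals limit the effect. We show that an age-optimal policy can leave order $\sqrt M$ of its $M$ servers free on average, and these can clear the nearly finished packets.

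### A. Contributions

All results concern schedulers that can preempt and resume, and do not know service times. For Poisson generation, we prove the upper bound in the abstract for every distribution with finite mean. We then prove lower bounds of order $\sqrt{M/\log M}$ for Poisson generation and of order $M$ for periodic generation. We know of no earlier bound on the price of freshness for general service times.

The upper bound does not use an explicit description of an age-optimal policy. The properties we need are derived from optimality itself. The delay analysis borrows several ideas. Counting packets through truncated work at all scales, and bounding that work by a quadratic drift, follow Scully, Grosof and Harchol-Balter [9]. Monotone priorities based on residual service time appear in [8]. Giving precedence to informative packets is a common design rule [6].

### B. Organization

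Section II gives the model and Section III the main results. Sections IV and V prove the upper bound at moderate and heavy load. Section VI proves the lower bounds, and Section VII concludes.

## II. System Model

Packets are generated at the times $t_1<t_2<\cdots$ of a Poisson process of rate $\lambda$. Their service times $S_j>0$ are i.i.d. copies of $S$, independent of the generation times, with tail $\bar F(x)=\mathbf P[S>x]$. We choose the time unit so that $\mathbb E S=1$. There are $M$ unit rate servers, and the load is $\rho=\lambda/M<1$. The system starts empty.

A policy serves at most $M$ distinct packets at a time and makes finitely many changes in any bounded interval. A preempted packet may resume on any server without loss of work. Decisions may use $\lambda$, $\bar F$, the observed history $\mathcal F_t$, and private randomness. Given $\mathcal F_t$, the service times of the packets present are therefore independent, and a packet with attained service $a$ has the law of $S$ given $S>a$.

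### A. Delay and Age

Let $N(t)$ be the number of packets present. Let $U(t)$ be the latest generation time among delivered packets, or $0$ if there is none. The age is $A(t)=t-U(t)$. For a process $X$, write
$$[X]_t=\frac1t\int_0^t\mathbb E X(x)\,dx,\qquad \langle X\rangle=\limsup_{t\to\infty}\,[X]_t .$$
The average age is $A^{\rm ave}=\langle A\rangle$. We define mean delay through Little's formula, $D=\langle N\rangle/\lambda$. Their infima over all policies are $A_{\min}$ and $D_{\min}$. Every packet stays at least its service time, so $D_{\min}\ge1$.

A packet generated before $U(t)$ is *stale*. Any policy can be changed so that it never serves stale packets, without changing the law of the age. It simply simulates their service, using privately drawn remaining service times.

### B. Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\Lambda(a,b]$ for the number of packets generated in $(a,b]$, and $V(a,b]$ for their total service time.

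We use two standard facts. First, if $X$ is a compound Poisson process with rate $\nu$ and jumps $Y\ge0$, and $b>\nu\mathbb EY$, the Pollaczek–Khinchine formula [11] gives
$$\mathbb E\sup_{x\ge0}\,(X(x)-bx)=\frac{\nu\,\mathbb EY^2}{2(b-\nu\mathbb EY)}.\tag{1}$$
Second, a Poisson or binomial variable $X$ with variance at least one has $\mathbb E(X-\mathbb EX)^\pm\ge c\sqrt{\operatorname{Var}X}$. Jensen's inequality, conditionally on $\Lambda$, then gives
$$\mathbb E\big(V(0,x]-\lambda x\big)^\pm\ge c\sqrt{\lambda x}\qquad(\lambda x\ge1).\tag{2}$$

## III. Price of Freshness

As in [1], but with the distribution fixed, define the tradeoff curve
$$T(a)=\inf\{D(\pi):A^{\rm ave}(\pi)\le a\}.$$
The price of freshness is $\Pi=T(A_{\min})/D_{\min}$. Since $T$ is nonincreasing, the whole curve lies between $D_{\min}$ and $\Pi D_{\min}$.

**Theorem 1.** *Under Poisson generation, for every $M$, every service time distribution with finite mean and every $\rho<1$, there is a policy that delivers every packet, has $A^{\rm ave}=A_{\min}$, and satisfies*
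$$D\le C\min\Big\{\frac1{1-\rho},\ \sqrt M+\log\frac1{1-\rho},\ M\Big\}\,D_{\min}.$$

The next result shows that the dependence on $M$ is real.

**Theorem 2.** *For all sufficiently large $M$, the following hold.*

1. *Under Poisson generation at load $\rho=1-M^{-3/2}$, there is a two-point service time distribution for which every policy with $A^{\rm ave}\le A_{\min}+M^{-7}$ has $D\ge c\sqrt{M/\log M}\,D_{\min}$.*
2. *Under periodic generation at load $\rho=1-M^{-5}$, there is a two-point service time distribution for which every policy with $A^{\rm ave}\le A_{\min}+M^{-6}/\lambda$ has $D\ge cM\,D_{\min}$.*

For Poisson generation and large $M$, the two theorems give
$$c\sqrt{M/\log M}\ \le\ \sup_{\bar F,\ \rho\le1-e^{-\sqrt M}}\Pi\ \le\ C\sqrt M .$$
In [1] the generation rate is below the rate of a single server. Then either $M=1$ or $\rho<1/2$, so $\Pi\le C$ under Poisson generation.

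The policies in Theorem 1 have two parts. A *foreground* policy minimizes age, and the servers it leaves free work on the remaining packets.

## IV. Moderate Load

In this section we construct the foreground and prove the bound $C/(1-\rho)$.

### A. Minimizing Age

We begin with two benchmark policies.

**Lemma 1.** *Some policy has $\mathbb EA(t)\le e^\lambda/\lambda$ for all $t$. If $m$ is an integer with $1\le m\le M$ and $\lambda\ge m/2$, some policy has $\mathbb EA(t)\le1+C/\sqrt m$ for all $t$.*

*Proof.* For the first claim, always serve the newest packet. Looking back from $t$, each packet completes within the exponential gap that follows it with probability $\mathbb Ee^{-\lambda S}\ge e^{-\lambda}$. Wald's identity gives the bound.

For the second claim, take the first packet generated in the slot $[3i/m,(3i+1)/m)$, if there is one. Serve it at once on server $i\bmod m$, for at most two time units. These assignments never overlap.

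A slot contains a packet with probability at least $1/3$. By Markov's inequality, a slot inside $[t-1-x,\,t-1-x/2]$ therefore yields a delivery by time $t$ with probability at least $\min(x,2)/12$. When $t>1+x$ there are at least $mx/6-2$ such slots, and they are independent. As $A(t)\le t$, for all $t$ we obtain
$$\mathbf P[A(t)>1+x]\le2e^{-mx\min(x,2)/72}.$$
Integrating over $x$ completes the proof. ∎

Using the first claim for $\lambda\le1/2$, and the second with $m=1$ otherwise, we get
$$A_{\min}\le1/\lambda+C.\tag{3}$$

A policy that is optimal on average could still behave badly after rare histories. The next lemma gives an optimal policy that keeps up with a benchmark after every history. The process $W$ in it is the age, except that it is occasionally reset to zero.

**Lemma 2.** *Suppose that some policy has $\mathbb EA(t)\le\alpha$ for all $t$, where $\alpha\ge1$. For every positive integer $H$ there are a policy $\pi^*$ with $A^{\rm ave}=A_{\min}$ and an adapted process $W\ge0$, with $W(0)=0$, such that:*

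1. *$t-W(t)$ is nondecreasing, and at time $t$ the policy serves only packets generated in $(t-W(t),t]$.*
2. *For every integer $m\ge0$ and every integer-valued stopping time $\sigma\in[m,m+H]$,*
$$\mathbb E\Big[\int_m^\sigma W\,\Big|\,\mathcal F_m\Big]\le\alpha\,\mathbb E[\sigma-m\mid\mathcal F_m]+16\alpha^2(1+W(m)).\tag{4}$$

*Proof.* See Appendix A. ∎

### B. Delay Bound

Given a foreground policy $\pi$ and a priority order on packets, we form a *combined policy*. It simulates $\pi$ on the same packets with the same service times. Let $a_j'$ and $a_j$ be the simulated and real attained services of packet $j$. The real system first serves every packet that $\pi$ is serving and that has $a'_j=a_j$. The other servers go to the remaining packets in priority order.

This rule maintains $a_j\ge a'_j$. Hence the simulation never needs a service time that is still unknown, and the real age never exceeds the simulated age.

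The combined policy never idles a server while a packet waits. Since $\lambda<M$, it almost surely spends an infinite time with fewer than $M$ packets present. It therefore delivers every packet.

**Theorem 3.** *Under Poisson generation, for every policy $\pi$ there is a policy with no larger average age and with*
$$D\le\frac{3/2+2\,(A^{\rm ave}(\pi)-1/\lambda)}{1-\rho}.$$

*Proof.* Assume that $\pi$ serves no stale packets, and combine it with the order "newest first". Fix a horizon $t$. For $t_j\le t$, let $e_j$ be the minimum of $t$ and the delivery time of $j$. Let $O_j$ be the work that $\pi$ does during $[t_j,t]$ on packets older than $j$.

While $j$ waits, each server works on a newer packet or follows $\pi$. So
$$M(e_j-t_j)\le MS_j+V(t_j,e_j]+O_j.$$
Here $e_j$ is a bounded stopping time for the filtration that reveals service times at generation. Apply Wald's identity and sum over $j$:
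$$(M-\lambda)\int_0^t\mathbb EN\le M\lambda t+\mathbb E\sum_jO_j.\tag{5}$$

The sum $\sum_jO_j$ is the integral over $x\in[0,t]$ of $\sum_i\Lambda(t_i,x]$, where $i$ ranges over the packets that $\pi$ serves at time $x$. Let $x^*$ be the last generation time up to $x$, and put
$$G_i=\sup_{z\ge0}\,(\Lambda(t_i,t_i+z]-2\lambda z).$$
Since $i$ is not stale,
$$\Lambda(t_i,x]\le2\lambda(x^*-t_i)+G_i\le2\lambda\big(A^\pi(x)-(x-x^*)\big)+G_i.$$
By (1), $\mathbb EG_i=1/2$. Also $G_i$ is independent of $S_i$, and $\mathbb E[x-x^*]\to1/\lambda$. Hence
$$\limsup_{t\to\infty}\frac1t\,\mathbb E\sum_jO_j\le2\lambda M\big(A^{\rm ave}(\pi)-1/\lambda\big)+\lambda/2.$$
Substituting in (5) gives the result. ∎

Apply Theorem 3 to the policy $\pi^*$ of Lemma 2. With (3) and $D_{\min}\ge1$, this proves the bound $C/(1-\rho)$ in Theorem 1.

The bound in Theorem 3 does not involve the shape of the distribution. Delay therefore also stays bounded when a designer varies the distribution to drive the age to $1/\lambda$, contrary to statement 2 of [1, Theorem 2]. The argument there applies first come first serve (FCFS) delay estimates to preemptive policies. In fact, the preemptive-resume LCFS M/G/1 queue has mean delay $\mathbb ES/(1-\rho)$ for every distribution [12]. The result of [1] on delay variance is unaffected.

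## V. Heavy Load

In heavy load, $D_{\min}$ can be far below $1/(1-\rho)$, so the background must be chosen with more care. Throughout this section $\rho\ge1/2$, and $\pi^*$ is the policy of Lemma 2 with $\alpha=1+C/\sqrt M$.

### A. Capacity Left by the Foreground

We need two properties of $\pi^*$. It leaves order $\sqrt M$ servers free on average. It also gives only $O(1)$ further service, on average, to a packet that has passed any given attained service. Both properties hold with controlled fluctuations.

**Lemma 3.** *There are absolute constants $c_0>0$ and $r_0\ge2$, and a choice of $H$, for which the following hold for all $t\ge H$.*

1. *Let $B$ be the number of packets that $\pi^*$ is serving, and put*
$$Q_*(t)=\sup_{x\le t}\int_x^t\big(c_0\sqrt M-(M-B)\big).$$
*Then $[Q_*]_t\le CM$.*
2. *Let $y,\beta>0$ satisfy $\beta\ge r_0\lambda\bar F(y)/4$. Let $w$ be the number of packets that $\pi^*$ is serving and has already served for at least $y$. Put $Q(t)=\sup_{x\le t}\int_x^t(w-\beta)$. Then $[Q]_t\le C(\beta+1/\beta)$ and $\mathbb EQ(t)=o(t)$.*

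*Proof.* See Appendix B. ∎

### B. Minimum Delay

We divide attained service into levels. When $\bar F(a)>0$, define the median residual service time
$$\operatorname{med}(a)=\min\{x:\bar F(a+x)\le\bar F(a)/2\}.$$
Start from $y_0=0$ and the constant $r_0$ of Lemma 3. Given $y_k$ and $r_k$, let
$$E_k=\{a\ge y_k+r_k:\ \bar F(a)>0,\ \operatorname{med}(a)\ge2r_k\}.$$
If $E_k$ is empty, set $y_{k+1}=\infty$ and stop. Otherwise choose $y_{k+1}\in E_k$ with $y_{k+1}\le\inf E_k+r_k$, and set $r_{k+1}=\operatorname{med}(y_{k+1})$.

A packet is at *level $k$* if its attained service lies in $[y_k,y_{k+1})$. Define
$$q_k=\bar F(y_k),\qquad S^{(k)}=\min(S,y_{k+1}),\qquad \ell_k=\lambda\int_{y_k}^{y_{k+1}}\bar F,$$
$$s_k=M-\lambda\mathbb ES^{(k)},\qquad v_k=\lambda\mathbb E\big[(S^{(k)})^2\big],\qquad u_k=\frac{v_k}{r_ks_k}.$$
Thus $\ell_k$ is the work rate of level $k$, and $s_k$ is the capacity left by levels $0,\dots,k$.

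**Lemma 4.** *We have $r_{k+1}\ge2r_k$ and $q_{k+1}\le q_k/2$. Moreover,*
$$\mathbb E[S^{(k)}-a\mid S>a]\le6r_k\qquad(y_k\le a<y_{k+1}),\tag{6}$$
$$s_{k-1}\ge\tfrac12\lambda q_kr_k,\qquad v_k\ge\tfrac12\lambda q_k(y_k+r_k)^2\qquad(k\ge1),\tag{7}$$
$$\sum_k\min(1,u_k)\le C\log\frac1{1-\rho}.\tag{8}$$

*Proof.* The first two claims follow from the construction and from $\bar F(r_0)\le1/2$.

From any point of $[y_k+r_k,\inf E_k)$, the tail halves within distance $2r_k$. This stretch contributes at most $4r_k$ to (6). The rest of the level has length at most $2r_k$.

For $k\ge1$ we have $\mathbf P[S\ge y_k+r_k]\ge q_k/2$. Together with $s_{k-1}\ge\ell_k$, this gives (7).

For (8), let $L_i$ be the part of $S$ that lies in level $i$. By (6), $\lambda\mathbb EL_i^2\le12r_i\ell_i$. The Minkowski and Cauchy–Schwarz inequalities give
$$v_k\le12\Big(\sum_{i\le k}\sqrt{r_i}\Big)\Big(\sum_{i\le k}\sqrt{r_i}\,\ell_i\Big)\le Cr_kb_k,\qquad b_k=\sum_{i\le k}\gamma^{k-i}\ell_i,$$
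where $\gamma=2^{-1/2}$. Put $g_k=b_k+s_k$, taking $\ell_i=0$ beyond the last level. Then $g_0=M$, $g_k\ge M-\lambda$, and $g_{k+1}=g_k-(1-\gamma)b_k$. Therefore
$$\min(1,u_k)\le Cb_k/g_k\le C\log(g_k/g_{k+1}),$$
and the sum telescopes. ∎

In particular, $\sum_ku_k<\infty$. Denote the remaining work in levels $0,\dots,k$ by
$$Z_k(t)=\sum_{t_j\le t}\big(S_j^{(k)}-a_j(t)\big)^+.$$

**Lemma 5.** *Every policy has $\langle N\rangle\ge c\,(M+\sum_ku_k)$.*

*Proof.* The work $Z_k$ decreases at rate at most $M$. By (1), $\liminf_t\mathbb EZ_k(t)\ge v_k/(2s_k)$.

A packet at level $i$ reaches level $l>i$ with conditional probability at most $2^{-(l-i-1)}$. By (6), it needs at most $6r_l$ expected service in any level $l$ that it visits. Since $\sum_{k\ge l}1/r_k\le2/r_l$, we get
$$\sum_k\mathbb EZ_k(t)/r_k\le36\,\mathbb EN(t).$$
Thus $\langle N\rangle\ge\sum_ku_k/72$. Also $\langle N\rangle\ge\lambda\ge M/2$. ∎

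### C. Delay Bound

Combine $\pi^*$ with the following order: *lowest level first, and oldest first within a level*. The combined policy has average age $A_{\min}$.

Let $w_k$ and $Q_k$ be the processes of Lemma 3 for $y=y_{k+1}$ and $\beta=s_k/2$. This choice is allowed by (7). Both processes are zero if $y_{k+1}=\infty$. At most $w_k$ real servers follow the foreground on packets above level $k$.

If $s_k\le M/2$, Jensen's inequality gives $v_k\ge M/4$. Otherwise $1/s_k\le2$. In both cases,
$$[Q_k]_t\le C(M+v_k/s_k)\qquad(t\ge H).\tag{9}$$
Put
$$z_k=M/r_k+u_k+M\min(1,u_k).$$
We first bound work, and then convert work to packets.

**Lemma 6.** *We have $\langle Z_k\rangle\le Cr_kz_k$, and $[Z_k]_t\le CMr_kz_k$ for all $t\ge H$.*

*Proof.* Let $B_k$ be the number of packets of level at most $k$ in service, and let $I_k=(M-w_k-B_k)^+$. If $I_k>0$, then all packets of level at most $k$ are in service, and there are fewer than $M$ of them.

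Between generation times, the derivative of $Z_k-Q_k$ is at most
$$-B_k-w_k+s_k/2\le-M+I_k+s_k/2.$$
Let $Y=(Z_k-Q_k)^+$. A new packet increases $Y^2$ by at most $2YS^{(k)}+(S^{(k)})^2$. Hence
$$0\le\mathbb EY(t)^2/t\le-s_k[Y]_t+v_k+2[Z_kI_k]_t.\tag{10}$$

We bound the last term in two ways. First, $Z_kI_k$ is at most $M$ times the remaining truncated work of the packets in service. Packet $j$ contributes at most $(S_j^{(k)})^2/2$ to the time integral of that work. So $2[Z_kI_k]_t\le Mv_k$. With (9), (10) and $Z_k\le Y+Q_k$, this proves the bound for finite $t$. It also gives $\mathbb EY(t)^2=O(t)$, and so $\mathbb EZ_k(t)=o(t)$.

Second, by (6), each packet contributes at most $12r_k$ to the conditional mean of $Z_k$ given the real history. So $\mathbb E[Z_kI_k]\le12Mr_k\,\mathbb EI_k$. Furthermore,
$$[I_k]_t\le M-[B_k]_t=s_k+\mathbb EZ_k(t)/t.$$
Using both bounds in (10),
$$\langle Y\rangle\le v_k/s_k+\min(Mv_k/s_k,\,24Mr_k).$$
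Adding (9) completes the proof. ∎

**Lemma 7.** *Let $N_k$ be the number of packets at level $k$. For $t\ge H$,*
$$[N_0]_t\le C\sqrt M\,([Z_0]_t+M),\qquad [N_k]_t\le C\big([Z_k]_t/r_k+z_k\big)\quad(k\ge1).$$

*Proof.* **1. Higher levels.** Fix $k\ge1$ and write $s=s_{k-1}$. Define
$$\Gamma_j=\sup_{x\ge t_j}\Big(\sum_{t_j<t_i\le x}S_i^{(k-1)}-(M-\tfrac34s)(x-t_j)\Big).$$
By (1), $\mathbb E\Gamma_j=2v_{k-1}/s\le2r_ku_k$.

Suppose that packet $j$ is at level $k$ at time $x$. The work *ahead of $j$* is the work of older packets in levels up to $k$, together with the work of newer packets in levels below $k$. Whenever $j$ waits during $[t_j,x]$, each server either does work ahead of $j$ or is counted by $w_{k-1}$. The total of these two kinds of work over $[t_j,x]$ is at most
$$Z_k(t_j-)+\Gamma_j+Q_{k-1}(x)+(M-s/4)(x-t_j).$$
Packet $j$ has been in service for at most $S_j^{(k)}$. Therefore, with $\theta=M$,
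$$\tfrac s4(x-t_j)\le Z_k(t_j-)+\Gamma_j+\theta S_j^{(k)}+Q_{k-1}(x).\tag{11}$$

Now suppose that at least $M$ older packets are at level $k$ at time $x$. They were at level at most $k$ throughout $[t_j,x]$. During the whole interval, each server then does one of the two kinds of work above, or serves $j$ below level $k$. So (11) holds with $\theta=1$ for all but $M$ of the packets at level $k$.

A packet satisfying (11) satisfies at least one of
$$x-t_j\le\frac8s\big(Z_k(t_j-)+\Gamma_j+\theta S_j^{(k)}\big),\qquad x-t_j\le\frac8sQ_{k-1}(x).$$
We count the packets with $S_j>y_k$ that satisfy each.

For the first inequality, $S_j$ is independent of $Z_k(t_j-)$ and $\Gamma_j$. By (6) and (7),
$$\lambda q_k/s\le2/r_k,\qquad \lambda\mathbb E[S^{(k)};S>y_k]\le\lambda q_k(y_k+6r_k)\le12v_k/r_k.$$
Sum the permitted durations over $t_j\le t$. Since Poisson arrivals see time averages, the mean count over $[0,t]$ is at most $C([Z_k]_t/r_k+\theta u_k)$.

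For the second inequality, let $G(x)$ be the supremum over $z\ge0$ of the number of packets with $S_j>y_k$ generated in $[x-z,x]$, minus $4sz/r_k$. By (1) and (7),
$$\mathbb EG(x)\le\lambda q_kr_k/(4s)\le u_k.$$
The count is at most $32Q_{k-1}(x)/r_k+G(x)$. By (9), its mean over $[0,t]$ is at most $C(M/r_k+u_k)$.

Taking the better of $\theta=M$ and $\theta=1$ proves the claim.

**2. Level zero.** Suppose that $j$ and at least $M$ older packets are at level $0$ at time $x$. Throughout $[t_j,x]$, every server not following the foreground serves a level $0$ packet older than $j$. So $\int_{t_j}^x(M-B)\le Z_0(t_j-)$, and
$$c_0\sqrt M\,(x-t_j)\le Z_0(t_j-)+Q_*(x).$$
Split into two cases as above. In the second case use $\mathbb E\sup_z(\Lambda(x-z,x]-2\lambda z)\le1/2$. This gives
$$[N_0]_t\le M+\frac{C\lambda}{\sqrt M}\big([Z_0]_t+[Q_*]_t\big)+\tfrac12,$$
and Lemma 3 completes the proof. ∎

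*Proof of Theorem 1.* Section IV gives the bound $C/(1-\rho)$, which also settles the case $\rho<1/2$. Let $\rho\ge1/2$.

By Lemmas 6 and 7, $[N_k]_t\le CMz_k$ for all $k\ge1$ and $t\ge H$. These bounds are summable, so the reverse Fatou lemma gives $\langle N\rangle\le\sum_k\langle N_k\rangle$. The same lemmas give $\langle N_k\rangle\le Cz_k$ for $k\ge1$. Since $r_0$ is an absolute constant, they also give $\langle N_0\rangle\le C\sqrt M(M+u_0)$. By (8),
$$\langle N\rangle\le C\Big(\sqrt M\,(M+u_0)+\sum_ku_k+M\min\Big\{\log\frac1{1-\rho},\ \sum_ku_k\Big\}\Big).$$
Dividing by the bound of Lemma 5,
$$\frac{D}{D_{\min}}\le C\Big(\sqrt M+\min\Big\{\log\frac1{1-\rho},\,M\Big\}\Big).$$
The better of this policy and that of Section IV proves the theorem. ∎

## VI. Unbounded Tradeoff

We now prove Theorem 2. In both examples a packet is either *short* or slightly longer. Near the minimum age, almost every packet must promptly receive the short service time. The backlog is then held in the small remainders of the long packets.

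### A. Poisson Generation

Let $\lambda=M-M^{-1/2}$, $\delta=12\sqrt{(\log M)/M}$ and $d=1-\delta$. Let $S$ equal $d$ or $1+\delta$, each with probability $1/2$.

Let $A^\circ(t)$ be the age of the newest short packet generated by time $t-d$, or $\infty$ if there is none. Put $A^*=\min(A^\circ,1+\delta)$. For $t\ge2$, every policy has $A(t)\ge A^*(t)$, and $\mathbb EA^*(t)$ is constant.

**1. The bound $A^*$ is nearly attained.** Serve the $M$ newest packets. Let $\mathcal E_t$ be the event that $[t-1+\delta/2,\,t-d]$ contains a short packet and $[t-1+\delta/2,\,t]$ contains at most $M$ packets. On this event $A(t)=A^*(t)\le1$. By the Chernoff bound,
$$\mathbf P[\mathcal E_t^c]\le e^{-\lambda\delta/4}+e^{-M\delta^2/8}\le2M^{-18}.$$
The events $\mathcal E_t,\mathcal E_{t-1},\dots$ are independent, so $\mathbf P[A(t)>i]\le(2M^{-18})^i$ for integers $i\ge1$. Hence $A_{\min}\le\langle A^*\rangle+M^{-7}$. Every policy in the statement therefore has
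$$\langle A-A^*\rangle\le2M^{-7}.\tag{12}$$

**2. Few packets can be held back.** Call $j$ *slow* if $a_j(t_j+1)<d$. Call it *isolated* if no other packet is generated within $\eta=M^{-3}$ of $t_j$. The policy learns nothing about $S_j$ before $j$ attains service $d$. So the event that $j$ is slow and isolated is independent of $S_j$.

If $j$ is slow, isolated and short, and $t_j\ge2$, then $A-A^*\ge\eta$ on $[t_j+d,\,t_j+d+\eta]$. These intervals are disjoint. By (12), slow isolated packets have long-run mean rate at most $4M^{-7}/\eta^2=4/M$. Packets that are not isolated have rate at most $2\lambda^2\eta\le2/M$. Slow packets thus have rate at most $6/M$.

**3. The backlog occupies many packets.** Let $\tau=\varepsilon M^2$, where $\varepsilon$ is a small absolute constant. At time $t\ge\tau$, the remaining work of the packets generated in $(t-\tau,t]$ is at least $(V(t-\tau,t]-M\tau)^+$. By (2), its mean is at least
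$$c\sqrt{M\tau}-\tau M^{-1/2}\ge c'M^{3/2}.$$
Packets generated in the last time unit account for at most $M$ of this mean. Slow packets account for at most $12\tau/M=O(M)$ on time average. Every other packet has at most $2\delta$ work left. Hence $\langle N\rangle\ge cM^{3/2}/\delta$.

**4. FCFS does better.** Under FCFS, look back to the last time at which fewer than $M$ packets were present. This shows that the remaining work is at most
$$2M+\sup_{x\le t}\big(V(x,t]-M(t-x)\big).$$
By (1), its mean is $O(M^{3/2})$. Every waiting packet holds at least $d\ge1/2$ work, so $\langle N\rangle=O(M^{3/2})$. The ratio of delays is at least $c/\delta$, which proves statement 1. ∎

### B. Periodic Generation

Here we take the period as the time unit, so $t_j=j$. Let $S=M+6$ with probability $1/M$, and $S=d$ otherwise. Choose $d\in(M-1,M)$ so that $\mathbb ES=M-M^{-4}$. Define $A^\circ$ as before, and put $A^*=\min(A^\circ,M+6)$. For $t\ge M+7$, every policy has $A(t)\ge A^*(t)$, and $\mathbb EA^*(t)$ is periodic.

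Serving the $M$ newest packets delivers every short packet at age $d$. Then $A(t)>M+6+i$ requires $6+i$ specified packets to be long. Hence $A_{\min}\le\langle A^*\rangle+2M^{-6}$, and every policy in the statement has $\langle A-A^*\rangle\le3M^{-6}$.

Call $j$ slow if $a_j(j+d+1)<d$. This event is independent of $S_j$. A slow short packet makes $A-A^*\ge1$ on $[j+d,\,j+d+1)$. So slow packets have rate at most $6M^{-6}$.

Take $\tau=\lceil\varepsilon M^7\rceil$. By the binomial bound in Section II, the mean remaining work of the last $\tau$ packets is at least $c\sqrt{\tau/M}-\tau M^{-4}\ge c'M^3$. Slow packets and packets younger than $d+1$ account for $O(M^2)$ of this on time average. Every other packet has at most $7$ work left. Hence $\langle N\rangle\ge cM^3$.

Under FCFS, the remaining work is at most $O(M^2)$ plus the maximum of a random walk with steps $S-M$. By Kingman's bound [11], that maximum has mean at most $\operatorname{Var}(S)/(2M^{-4})=O(M^3)$. Every waiting packet holds at least $M-1$ work, so $\langle N\rangle=O(M^2)$. This proves statement 2. ∎

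## VII. Conclusion

We studied the delay cost of exactly minimal age, for a fixed service time distribution and a preemptive-resume scheduler that does not know service times. Under Poisson generation, the cost is a constant factor on one server or at load bounded away from one. Over loads up to $1-e^{-\sqrt M}$, its worst case lies between orders $\sqrt{M/\log M}$ and $\sqrt M$.

Several gaps remain. For loads still closer to one, our upper bound grows from order $\sqrt M$ to order $M$, and we do not know whether this growth is necessary. For periodic generation we have only a lower bound. The absolute constants are not optimized, and the sharp constant for a single server is open.

## Appendix

### A. Proof of Lemma 2

For an integer $n\ge0$, let $J(n)=\inf\mathbb E\int_0^nA$. Call a policy *$n$-good* if it attains $J(n)$ to within $1$. To *restart* with a policy at time $m$ is to run it on the packets generated after $m$, ignoring all others.

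**1. Bounds on $J$.** For every policy and every integer-valued stopping time $\sigma\le n$,
$$\mathbb E\Big[\int_\sigma^nA\,\Big|\,\mathcal F_\sigma\Big]\ge J(n-\sigma).\tag{13}$$
Indeed, $\min(A(t),t-\sigma)$ is the age in a system started afresh at $\sigma$. Given $\mathcal F_\sigma$, the treatment of the new packets is a policy for that system, since the old packets can be simulated privately. Applying (13) to consecutive intervals gives $J(n)\le nA_{\min}$.

Fix $n_0$. Let $f$ be the first delivery time, capped at $n$. Let $\kappa\le n_0$ be the supremum of $\mathbb Ef$ over $n\le n_0$ and all $n$-good policies. After a restart, the old age matters only until the first delivery. So, for $n\le n_0$, restarting at $m$ with an $(n-m)$-good policy gives
$$\mathbb E\Big[\int_m^nA\,\Big|\,\mathcal F_m\Big]\le J(n-m)+1+\kappa A(m).\tag{14}$$
Running the benchmark until $m$ and then restarting gives
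$$J(n)-J(n-m)\le\alpha m+1+\kappa\alpha.$$
For an $n$-good policy, (13) gives $J(n)+1\ge\mathbb Ef^2/2+\mathbb EJ(n-\lceil f\rceil)$. Together these imply $\kappa^2/2\le2+\alpha+2\alpha\kappa$. So $\kappa\le6\alpha$, whatever $n_0$ is. In particular,
$$J(n)-J(n-m)\le\alpha m+7\alpha^2.\tag{15}$$

**2. Finite horizon.** We construct, by induction on $n$, an $n$-good policy $\psi_n$ and a process $W\le A$. They satisfy property 1 of the lemma and, for integer $m$ and integer-valued stopping times $m\le\sigma\le n$,
$$\mathbb E\Big[\int_m^\sigma W\,\Big|\,\mathcal F_m\Big]\le\alpha\mathbb E[\sigma-m\mid\mathcal F_m]+8\alpha^2+6\alpha W(m).\tag{16}$$

Take any $n$-good policy that serves no stale packets. Let $\tau$ be the first $m\in\{1,\dots,n-1\}$ at which it violates
$$\mathbb E\Big[\int_m^nA\,\Big|\,\mathcal F_m\Big]\le J(n-m)+1+6\alpha A(m),\tag{17}$$
with $\tau=\infty$ if there is none. At $\tau$, restart with $\psi_{n-\tau}$. Let $W=A$ before $\tau$, and let $W$ be the process belonging to $\psi_{n-\tau}$ from then on.

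By (14), the restart lowers the conditional cost at $\tau$. The new policy $\psi_n$ is therefore $n$-good and satisfies (17) on $\{m<\tau\}$. On this event, subtract (13) from (17) and apply (15). Since $W\le A$ and $W(m)=A(m)$, this gives (16). On $\{m\ge\tau\}$, (16) is the induction hypothesis.

**3. Infinite horizon.** Run $\psi_H,\psi_{2H},\psi_{3H},\dots$ in consecutive blocks, restarting and resetting $W$ to zero at each boundary. An interval of length $H$ is covered by two blocks, so (16) implies (4).

Let $n_i=iH$, and let $A_i$ be the true age at the start of block $i$. By (14), this block has expected cost at most $n_iA_{\min}+1+6\alpha\mathbb EA_i$.

The restarted system's own age at the end of the block has mean $O(\sqrt{n_i})$, because half its square is at most that system's cost. The block has no delivery with probability at most $6\alpha/n_i$, independently of $A_i$. So
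$$\mathbb EA_{i+1}\le O(\sqrt{n_i})+6\alpha\,\mathbb EA_i/n_i,$$
and $\mathbb EA_i=O(\sqrt{n_i})$. Since $n_i=o(n_1+\dots+n_{i-1})$, the average age is $A_{\min}$. ∎

### B. Proof of Lemma 3

Everything here refers to $\pi^*$ running alone, with its own history $\mathcal F_t$. Recall that $M/2\le\lambda<M$ and $\alpha=1+C/\sqrt M$. Let $h\ge8$ be a large even absolute constant, fixed in Steps 1 and 4. The integer $H$ will be a multiple of $h$. The constants in (4) do not depend on $H$.

We use the following drift bound twice.

**Lemma 8.** *Let $x_n,\Phi_n\ge0$ have second moments at most $K$, with $x_n$ measurable with respect to $\mathcal G_{n+1}$ for a filtration $(\mathcal G_n)$. Suppose that $\mathbb E[x_n+\Phi_{n+1}-\Phi_n\mid\mathcal G_n]\le b/2$, where $b>0$. Define $X_0=0$ and $X_{n+1}=(X_n+x_n-b)^+$. Then*
$$\mathbb EX_n^2+b\sum_{i<n}\mathbb EX_i\le n(b^2+3K).$$

*Proof.* We have
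$$X_{n+1}^2+2X_{n+1}\Phi_{n+1}\le(X_n+x_n-b)^2+2(X_n+x_n)\Phi_{n+1}.$$
The right side has mean at most $\mathbb E[X_n^2+2X_n\Phi_n]-b\,\mathbb EX_n+b^2+3K$. Sum over $n$. ∎

**1. Moments of $W$.** If $W(m+h)>W(m)/2+h$, then property 1 of Lemma 2 gives $\int_m^{m+h}W\ge h(W(m)+h)/2$. By (4) and Markov's inequality, for large $h$,
$$\mathbf P\big[W(m+h)\le W(m)/2+h\mid\mathcal F_m\big]\ge1/2.\tag{18}$$
Also $W(m+h)\le W(m)+h$ always. For each integer $p\ge1$ it follows that $\mathbb E[W(m+h)^p\mid\mathcal F_m]\le\frac34W(m)^p+C_p$, with $C_1=h$. Hence every moment of $W(t)$ is bounded uniformly in $t$, and
$$\mathbb E[W(m+H)\mid\mathcal F_m]\le\tfrac34W(m)+4h.\tag{19}$$

**2. Service beyond $y$.** Put $q=\bar F(y)$ and $r_0=64h$. Call packet $j$ *released* once $t-W(t)\ge t_j$. A released packet is never served again. Let $\xi_j$ be the service that $j$ receives beyond $y$.

At an integer time $m\ge t_j+W(t_j)$ we have $W(m)\le2(m-t_j)$. By (18), $j$ is then released by time $m+h$ with conditional probability at least $1/2$. So once $j$ attains $y$ without completing, its expected time to release is at most $W(t_j)+3h$. That event requires $S_j>y$, and $S_j$ is independent of $\mathcal F_{t_j}$. Hence
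$$\mathbb E[\xi_j\mid\mathcal F_{t_j}]\le q\,(W(t_j)+3h).$$

Let $x_n=\int_{nh}^{(n+1)h}w$. Let $R_n$ be the service beyond $y$ given after time $nh$ to packets generated by time $nh$. Then $x_n+R_{n+1}-R_n$ is the sum of $\xi_j$ over $t_j\in(nh,(n+1)h]$. Its conditional mean is at most $\lambda qh(W(nh)+4h)$. With $\Phi_n=R_n+4\lambda qhW(nh)$, Step 1 gives
$$\mathbb E[x_n+\Phi_{n+1}-\Phi_n\mid\mathcal F_{nh}]\le8\lambda qh^2\le\beta h/2.$$

It remains to bound second moments. Let $\nu_n$ count the packets with $S_j>y$ generated in $(nh-W(nh),(n+1)h]$. This is at most $W(nh)+h+1$ times the largest sample mean of their counts in unit intervals going back from $(n+1)h$. Doob's inequality for sample means bounds the $L^8$ norm of that maximum by $C(1+\lambda q)$. So $\|\nu_n\|_4\le C(1+\lambda q)$.

Let $\Theta_n$ be the time from $nh$ until all packets generated by $nh$ are released. The event $\Theta_n>x$ implies $W(nh+x)>x$, so $\|\Theta_n\|_4\le C$. Now $x_n\le h\nu_n$, $R_n\le\Theta_n\nu_n$ and $\lambda q\le\beta$.

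Lemma 8 therefore applies with $b=\beta h$ and $K=C(1+\beta)^2$. On $[nh,(n+1)h]$ we have $Q\le X_{n+1}+2\beta h$. This proves statement 2.

**3. Free capacity in a short window.** We show that a window of length $h$ has either much free capacity or much excess of $W$ over $1$. Define
$$G(a)=\sup_{0\le x\le2}\big(\Lambda(a-x,a]-\lambda x\big).$$
Doob's inequality gives $\mathbb EG(a)\le3\sqrt M$. Since $2\lambda\ge M$,
$$\min(M,\Lambda(a-x,a])\le\lambda x+G(a)\qquad\text{for all }x\ge0.\tag{20}$$

Fix an integer $m$. Let $I=\int_m^{m+h}(M-B)$ and $b=m+h-1$. Let $a$ be one of the $h/2$ integers $m+2,\dots,m+1+h/2$. We split the work done in $[a,b+1]$ by generation time.

- Packets generated in $(a,b]$ receive at most $V(a,b]$.
- Packets generated in $(b,b+1]$ receive at most $\sum(b+1-t_j)=\lambda/2+Y$, where $\mathbb E|Y|\le\sqrt M$.
- Packets generated by time $a$ occupy at most $\min(M,\Lambda(t-W(t),a])$ servers at time $t$.

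For $t\le a+2$, (20) bounds the last quantity by
$$\lambda(1-(t-a))^++\lambda(W(t)-1)^++G(a).$$
For $t>a+2$, it is at most $M\mathbb I\{W(t)>t-a\}$. The packets in the third group thus receive at most $\lambda/2+2G(a)+M\Delta_a$, where
$$\Delta_a=\int_a^{b+1}\Big((W(t)-1)^+\,\mathbb I\{t-a\le2\}+\mathbb I\{2<t-a<W(t)\}\Big)dt.$$
Summing the integrand over $a$ shows that $\sum_a\Delta_a\le3\int_m^{m+h}(W-1)^+$.

The capacity in $[a,b+1]$ is at least $\lambda(b-a)+\lambda$. Therefore
$$I+|Y|+2G(a)+M\Delta_a\ge\big(\lambda(b-a)-V(a,b]\big)^+.$$
The variables $Y$, $G(a)$ and $V(a,b]$ are independent of $\mathcal F_m$, and $b-a\ge h/4$. Apply (2) and average over $a$:
$$\mathbb E\Big[I+\frac{6M}h\int_m^{m+h}(W-1)^+\,\Big|\,\mathcal F_m\Big]\ge(c_1\sqrt h-7)\sqrt M,\tag{21}$$
where $c_1>0$ does not depend on $h$.

**4. Time to accumulate free capacity.** Let $\sigma=m+h\nu$ be the first of the times $m+h,m+2h,\dots$ at which $\int_m^\sigma(M-B)\ge M$, capped at $m+H$. Then $\int_m^\sigma(M-B)\le M(1+h)$. Put
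$$\bar\nu=\mathbb E[\nu\mid\mathcal F_m],\qquad P=\mathbb E\Big[\int_m^\sigma(W-1)^+\,\Big|\,\mathcal F_m\Big].$$
Summing (21) over the windows before $\sigma$ gives
$$M(1+h)+6MP/h\ge(c_1\sqrt h-7)\sqrt M\,\bar\nu.\tag{22}$$

To bound $P$, write $(W-1)^+=(W-1)+(1-W)^+$. By (4), the first part contributes at most $Ch\bar\nu/\sqrt M+C(1+W(m))$.

For the second part, (20) gives $B\le\lambda W+G$, and so $\lambda(1-W)^+\le M-B+G$. Hence
$$\int_m^\sigma(1-W)^+\le2+\frac1\lambda\Big(M(1+h)+\int_{m+2}^{\sigma+2}G\Big).$$
Since $G(t+2)$ is independent of $\mathcal F_t$, the last integral has conditional mean at most $3\sqrt M\,h\bar\nu$. Altogether,
$$6MP/h\le C'\sqrt M\,\bar\nu+CM(1+W(m)),$$
where $C'$ does not depend on $h$. Fix $h$ so large that also $c_1\sqrt h\ge C'+8$. Then (22) gives
$$\bar\nu\le C\sqrt M\,(1+W(m)).\tag{23}$$

**5. Long windows.** Let $H=h\lceil C''\sqrt M\rceil$. Let $x_n$ now be the indicator that $\int_{nH}^{(n+1)H}(M-B)<M$. If $x_n=1$, the stopping rule of Step 4 started at $m=nH$ has $\nu=H/h$. By (23),
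$$\mathbb E[x_n\mid\mathcal F_{nH}]\le\varepsilon(1+W(nH)),\qquad\varepsilon=C/C''.$$
With $\Phi_n=4\varepsilon W(nH)$, (19) gives
$$\mathbb E[x_n+\Phi_{n+1}-\Phi_n\mid\mathcal F_{nH}]\le\varepsilon(1+16h).$$
Choose $C''$ so that this is at most $1/4$. Lemma 8 with $b=1/2$ then gives $\sum_{i<n}\mathbb EX_i\le Cn$.

An interval $[x,t]$ contains $k\ge(t-x)/H-2$ complete windows. At most $k/2+X_{\lfloor t/H\rfloor}$ of them have $x_n=1$. Therefore
$$\int_x^t(M-B)\ge\frac M{2H}(t-x)-M\big(1+X_{\lfloor t/H\rfloor}\big).$$
Since $M/(2H)\ge c_0\sqrt M$ for an absolute constant $c_0>0$, statement 1 follows. ∎

## References

[1] R. Talak and E. Modiano, "Age-delay tradeoffs in queueing systems," arXiv:1911.05601, 2019; also *IEEE Trans. Inf. Theory*, 2021. Theorem numbers refer to the 2019 version.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

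[3] A. M. Bedewy, Y. Sun, and N. B. Shroff, "Minimizing the age of information through queues," arXiv:1709.04956.

[4] A. Li, Y. İnce, and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378.

[5] M. Moltafet, N. Akar, S. Ulukus, M. Codreanu, and R. D. Yates, "Elapsed-service-time-aware preemption for age of information minimization," arXiv:2611.07151.

[6] Z. Liu, L. Huang, B. Li, and B. Ji, "Anti-aging scheduling in single-server queues: A systematic and comparative study," arXiv:2003.04271.

[7] Z. Scully and M. Harchol-Balter, "The Gittins policy in the M/G/1 queue," arXiv:2111.10703.

[8] Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf, "Simple near-optimal scheduling for the M/G/1," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 4, no. 1, 2020.

[9] Z. Scully, I. Grosof, and M. Harchol-Balter, "The Gittins policy is nearly optimal in the M/G/k under extremely general conditions," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 4, no. 3, 2020.

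[10] Y. Hong and Z. Scully, "Performance of the Gittins policy in the G/G/1 and G/G/k, with and without setup times," arXiv:2304.13231.

[11] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[12] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.
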